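# Sharp limits for bootstrap confidence bands in distributed nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Avanesov (2020) builds $L_2$-confidence bands for divide and conquer Kernel Ridge Regression by resampling the $P$ local estimators. We determine the accuracy of this bootstrap up to constant factors. In Kolmogorov distance it is $D/P+P^{-1/2}$ plus a standardized squared bias, where $D$ is the effective dimension. The bootstrap is therefore uniformly consistent exactly when $P\gg D$ and the smoothness of the target exceeds that of the kernel by more than $1/4$. The published analysis requires $P\gg D^2$ and allows any positive excess of smoothness. We refute the latter claim by an example in which the coverage tends to zero. We also prove a minimax lower bound for all estimators of the distribution of the loss, which shows that no method avoids the threshold $1/4$. A rescaled version of the bootstrap attains this bound when each machine holds of order $D$ observations.

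## 1 Introduction

Consider $n$ observations
$$y_i=f^*(X_i)+\varepsilon_i .$$
The covariates are i.i.d. with law $\pi$ on $\mathcal X$. The errors are i.i.d., centered, of variance $\sigma^2>0$, and independent of the covariates. Kernel Ridge Regression (KRR) estimates $f^*$ at a cost cubic in $n$. Zhang et al. (2015) reduce the cost by fitting KRR on $P$ disjoint parts of the sample and returning the average $\bar f$.

For a kernel with eigenvalues $\mu_j\asymp j^{-2s}$ and the usual penalty, the effective dimension is $D=n^{1/(2s+1)}$. For smoothing splines the average keeps its rate up to $P\asymp n/D$ and no further (Shang and Cheng, 2017; for random design and up to a logarithm, Liu et al., 2018).

Avanesov (2020) estimates the distribution of $\|\bar f-f^*\|_2$ by applying Efron's bootstrap to the local estimators. For $f^*$ of smoothness $s_\circ>s$, Theorem 3 of that paper states that the Kolmogorov error $R^\flat$ satisfies
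$$R^\flat\le C\Big(\frac{\sigma^2D^2\log^2n}{P}\Big)^{\frac{4s-1}{8s}}+CD^{-2\min\{s,\,s_\circ-s\}}\|f^*\|^2_{\mathcal H^{s_\circ}} .\tag{1}$$
Together with the upper limit on $P$ imposed there, this gives a valid choice of $P$ only for smoothness above $3/2$. Avanesov (2021) uses the same scheme for bands at finitely many points.

Squared norms of high-dimensional means have their own literature (Xu et al., 2019; Götze et al., 2019). For $P$ isotropic sub-Gaussian vectors in dimension $D$, Fang and Koike (2024) bound the error of Efron's bootstrap by $P^{-1/8}+(D/P)^{1/6}$. They also show that $D=o(P)$ is necessary for a related multiplier sum. Naumov et al. (2026) obtain a Gaussian approximation over centered balls with error of order effective rank over sample size. Wang and Xu (2022) attribute the failure of the bootstrap in high dimension to the bias of the plug-in variance, a bias known from Bai and Saranadasa (1996).

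This paper shows how far (1) can be improved. Put $\mathfrak b_\circ=D^{1/2-2(s_\circ-s)}$. For all $P\le cn/D$ we prove that the worst-case expected error of the bootstrap is of the exact order
$$\min\{1,\ D/P+P^{-1/2}+\mathfrak b_\circ\}.$$
So the first term of (1) can be reduced, while the second is too small to be correct. We then prove that no procedure, even one that sees the pooled data, has error of smaller order than
$$\min\{1,\ \sqrt{D/n}+\mathfrak b_\circ\}.$$
For $P\asymp n/D$ the original bootstrap attains this bound if $s\ge1$, and a rescaled one attains it for every $s>1/2$. None of the bounds loses a logarithmic factor.

It is classical that an $L_2$ loss fluctuates on a scale smaller than its mean, and that bias matters on that scale (Hall, 1984; Freedman, 1999). Lower bounds for estimating a sampling distribution appear, in another setting, in Leeb and Pötscher (2006). To our knowledge the two rates above are new.

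### 1.1 Notation

The kernel is $k(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x')$, with $\phi_j$ orthonormal in $L_2(\pi)$. We identify $f=\sum_jf_j\phi_j$ with its coefficient vector in $\ell_2$. For fixed $s_\circ\ge s$ and $L>0$ let
$$\mathcal F=\Big\{f:\ \|f\|^2_{\mathcal H^{s_\circ}}=\sum_jj^{2s_\circ}f_j^2\le L^2\Big\}.$$
For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the order of quadratic forms. The Kolmogorov distance between the laws of two variables is $d(\cdot,\cdot)$. We put $|U|_q=(\mathbb E|U|^q)^{1/q}$ and write $U=O_*(x)$ if $|U|_q\le C_qx$ for every finite $q$.

The positive constants $c,C$, and those implied by $\asymp$, may depend on $s_\circ,L,\sigma$ and the constants in the assumptions. They never depend on $n$, $P$ or $f^*\in\mathcal F$. All statements are for $n$ larger than such a constant.

## 2 The algorithm

Throughout,
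$$D=n^{\frac1{2s+1}},\qquad \rho=n^{-\frac{2s}{2s+1}}=D^{-2s}=D/n .$$
The sample is divided into $P$ parts of integer size $S=n/P$. On part $p$, the estimator $\hat f_p$ minimizes $S^{-1}\sum_i(y_i-f(X_i))^2+\rho\sum_jf_j^2/\mu_j$. The average is $\bar f=P^{-1}\sum_p\hat f_p$.

The bootstrap of Avanesov (2020) draws $I_1,\dots,I_P$ independently and uniformly from $\{1,\dots,P\}$ and forms $\bar f^\flat=P^{-1}\sum_p\hat f_{I_p}$. Set
$$Y=n\|\bar f-f^*\|_2^2,\qquad Y^\flat=n\|\bar f^\flat-\bar f\|_2^2 .$$
Let $F$ be the distribution function of $Y$, let $F^\flat$ be that of $Y^\flat$ given the data, and let $R^\flat=\|F^\flat-F\|_\infty$. The band of level $\beta$ consists of all $f$ for which $n\|\bar f-f\|_2^2$ does not exceed the $\beta$-quantile of $F^\flat$.

The law $F^\flat$ is too dispersed, so we also consider a version contracted towards its mean:
$$\hat\Sigma=\frac SP\sum_p(\hat f_p-\bar f)(\hat f_p-\bar f)^T,\qquad \hat\nu=\Big(1-\frac{(\operatorname{tr}\hat\Sigma)^2}{P\operatorname{tr}\hat\Sigma^2}\Big)^{1/2},\qquad Y^\sharp=\operatorname{tr}\hat\Sigma+\hat\nu\,(Y^\flat-\operatorname{tr}\hat\Sigma).$$
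We set $\hat\nu=1$ if $\hat\Sigma=0$. Since $\hat\Sigma$ has rank below $P$, we have $0<\hat\nu\le1$. The factor is essentially the variance correction of Bai and Saranadasa (1996), and it is computed from the Gram matrix of the local estimators. Define $R^\sharp$ as $R^\flat$, with $Y^\sharp$ in place of $Y^\flat$. As in Avanesov (2020), we take $L_2(\pi)$-norms and bootstrap laws to be evaluated exactly.

## 3 Theoretical analysis

### 3.1 Assumptions

The first three assumptions are those of Avanesov (2020).

**Assumption 1 (Eigenvalues).** $\mu_j\asymp j^{-2s}$ for some $s>1/2$.

**Assumption 2 (Eigenfunctions).** $\sup_{j,x}|\phi_j(x)|\le C_\phi$.

**Assumption 3 (Noise).** $\mathbb Ee^{u\varepsilon_1}\le e^{\mathfrak g^2u^2/2}$ for all real $u$.

The last one is weaker than the condition $S\ge CD^2\log n$ used there.

**Assumption 4 (Local sample size).** $S\ge C_0D$, where $C_0\ge2$ is a large enough constant determined by Assumptions 1 and 2.

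### 3.2 Theoretical results

The bias enters through
$$\mathfrak b=\mathfrak b(f^*)=n\,\|\mathbb E\bar f-f^*\|_2^2/\sqrt D .$$
Our first result gives the accuracy of the bootstrap at each individual target.

**Theorem 1.** *Impose Assumptions 1–4 and let $f^*\in\mathcal F$.*

*(a) If $P\ge D$, then*
$$\mathbb ER^\flat\asymp\min\Big\{1,\ \frac DP+\frac1{\sqrt P}+\mathfrak b\Big\}.$$

*(b) If $P<D$ and $f^*=0$, then $\mathbb ER^\flat\ge c$.*

*(c) If $P\ge D$, then $\mathbb ER^\flat\ge1-C/\mathfrak b$, and the band of level $\beta$ contains $f^*$ with probability at most $C/((1-\beta)\mathfrak b)$.*

The proof is in Appendix B. The term $D/P$ is the excess variance of $F^\flat$, the term $P^{-1/2}$ is the random error in its location, and $\mathfrak b$ is the systematic error in its location. The lower bound shows that they cannot cancel. Maximizing the bias gives the next statement.

**Corollary 1.** *Under Assumptions 1–4,*
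$$\sup_{f^*\in\mathcal F}\mathbb ER^\flat\asymp\min\Big\{1,\ \frac DP+\frac1{\sqrt P}+D^{\frac12-2(s_\circ-s)}\Big\}.$$
*This tends to zero if and only if $P/D\to\infty$ and $s_\circ>s+1/4$.*

The range $D\ll P\le n/(C_0D)$ is nonempty for every $s>1/2$, so the restriction to smoothness above $3/2$ disappears. The next theorem shows that the condition $s_\circ>s+1/4$ belongs to the problem and not to the method.

**Theorem 2.** *Impose Assumptions 1, 2 and 4, and let the noise be Gaussian. Then*
$$\inf_{\hat F}\ \sup_{f^*\in\mathcal F,\ \sigma^2\in[1,2]}\mathbb E\|\hat F-F\|_\infty\ \ge\ c\min\Big\{1,\ \sqrt{\frac Dn}+D^{\frac12-2(s_\circ-s)}\Big\}.\tag{2}$$
*The infimum is over all estimators based on the whole sample. They may use $k,\pi,s_\circ$ and $L$.*

The case $P=1$, which is ordinary KRR, is included. The proof is in Appendix C. The bound is attained by resampling the local estimators.

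**Theorem 3.** *Impose Assumptions 1–4, and let $f^*\in\mathcal F$ and $P\ge D$. For every $N$,*
$$\mathbb ER^\sharp\le C_N\big(P^{-1/2}+(D/P)^N+\mathfrak b\big).$$
*If $P\asymp n/D$, then $\sup_{\mathcal F}\mathbb ER^\sharp$ is at most a constant multiple of the right-hand side of (2). If in addition $s\ge1$, the same holds for $R^\flat$.*

For Gaussian noise the constants are uniform over $\sigma^2\in[1,2]$. Hence (2) is the minimax rate when $P\asymp n/D$. By Corollary 1, the original bootstrap misses this rate when $s<1$ and $s_\circ>2s-1/4$.

These results also settle the price of undersmoothing, a question raised in Avanesov (2020). Fix the eigenfunctions and $s_\circ>3/4$, and vary $s$. The error of $\bar f$ is of order $n^{-s/(2s+1)}$, and its law can be estimated uniformly only if $s<s_\circ-1/4$. The limiting rate is therefore
$$n^{-\frac{4s_\circ-1}{8s_\circ+2}} .$$
The bootstrap comes arbitrarily close to this exponent, and no estimator of $F$ is uniformly consistent at the exponent itself.

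## 4 A counterexample

Below the threshold, the band fails at a single target that does not depend on $n$.

**Corollary 2.** *Impose Assumptions 1–4 and let $P\ge D$. Take $s<s_\circ<r<s+1/4$ and*
$$f^*=\sum_jj^{-r-1/2}\phi_j\in\mathcal H^{s_\circ}.$$
*Then $R^\flat\to1$ in probability, and for each $\beta\in(0,1)$ the coverage of the band is $O(D^{2(r-s)-1/2})\to0$.*

For instance, take the uniform law on $[0,1]$, the cosine basis, $\mu_j=j^{-4}$, $s_\circ=2.1$ and $r=2.2$. Let $P=\sqrt n$, with $n$ running over perfect squares. All hypotheses of Theorems 2 and 3 of Avanesov (2020) hold, and the right-hand side of (1) tends to zero. Yet $R^\flat\to1$, and the coverage is $O(n^{-1/50})$. Thus (1) is false as stated.

The second term of (1) compares the squared bias with the mean of the loss. The correct comparison is with its standard deviation, which is $\sqrt D$ times smaller. The effect is slow, and there is no conflict with the simulations in that paper, where $D\approx5$.

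## 5 Conclusion and future work

Bootstrapping the local estimators needs $P\gg D$ and more than $1/4$ of extra smoothness. With $P\asymp n/D$ and a rescaling, it estimates the law of the loss at the best rate available to any centralized procedure.

Theorem 2 concerns the estimation of that law, which is the criterion in (1). It does not exclude confidence balls built by other means, such as those of Robins and van der Vaart (2006). We have not determined the exact order of the coverage error, the minimax rate for $P\ll n/D$, or the behaviour for $S\ll D$.

## Appendix A. Analysis of a local estimator

The standard inequalities used in the proofs are stated in Appendix E. Consider the first part of the sample and put
$$M=\operatorname{diag}(\sqrt{\mu_j}),\quad T=M^2,\quad \psi_i=M(\phi_j(X_i))_j,\quad \hat T=\frac1S\sum_{i\le S}\psi_i\psi_i^T,\quad \Gamma=(\hat T+\rho)^{-1}.$$
Write $f^*=M\theta$, so that $\|\theta\|\le C$ on $\mathcal F$. The normal equations give
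$$\sqrt S(\hat f_1-f^*)=B\boldsymbol\varepsilon+b,\qquad B=S^{-1/2}M\Gamma[\psi_1,\dots,\psi_S],\qquad b=-\sqrt S\rho M\Gamma\theta.\tag{3}$$
Comparison with an integral shows that $\sum_j\log(1+\mu_j/u)$ and $\sum_j\mu_j/(\mu_j+u)$ are at most $Cu^{-1/(2s)}$ for all $u>0$.

When $S\asymp D$, the operators $\hat T+\rho$ and $T+\rho$ need not be comparable with high probability. The next two lemmas replace that comparison. The first adds one observation at a time, as is done for learning curves by Sollich and Halees (2002). Its use of concavity follows Chen et al. (2025).

**Lemma 1.** *If $S\ge D$, then $(T+\rho)^{-1}\preceq\mathbb E\Gamma\preceq(cT+\rho)^{-1}$.*

*Proof.* The left inequality is Jensen's. For $Q\succeq0$ let $J_\psi(Q)=Q-Q\psi\psi^TQ/(1+\psi^TQ\psi)$. The identity
$$v^TJ_\psi(Q)v=\min_{u\in\mathbb R}\{(v-u\psi)^TQ(v-u\psi)+u^2\}$$
shows that $J_\psi$ is monotone and concave. The operators $\Gamma_m=(\sum_{i\le m}\psi_i\psi_i^T+S\rho)^{-1}$ satisfy $\Gamma_{m+1}=J_{\psi_{m+1}}(\Gamma_m)$. Define
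$$Q(u)=(uT+S\rho)^{-1},\quad \Lambda(u)=1+C_\phi^2\operatorname{tr}(TQ(u)),\quad u_0=0,\quad u_{m+1}=u_m+1/\Lambda(u_m).$$
We claim that $\mathbb E\Gamma_m\preceq Q(u_m)$. This holds for $m=0$. If it holds for $m$, then with $Q=Q(u_m)$,
$$\mathbb E\Gamma_{m+1}\preceq\mathbb EJ_{\psi_{m+1}}(Q)\preceq Q-QTQ/\Lambda(u_m)\preceq Q(u_{m+1}).$$
The last step is the convexity of $u\mapsto(u\mu_j+S\rho)^{-1}$.

Since $C_\phi\ge1$, we have $\mu_j/\Lambda(u_m)\le u_m\mu_j+S\rho$. Hence $\Lambda(u_{m+1})\ge\Lambda(u_m)/2$ and $\int_{u_m}^{u_{m+1}}\Lambda\ge1/2$. Summing over $m$,
$$\frac S2\le u_S+C_\phi^2\sum_j\log\Big(1+\frac{u_S\mu_j}{S\rho}\Big)\le u_S+CD\Big(\frac{u_S}S\Big)^{1/(2s)}.$$
As $D\le S$, this forces $u_S\ge cS$. Finally, $\Gamma=S\Gamma_S$. ∎

Introduce
$$W=T(T+\rho)^{-1},\qquad z_i=(T+\rho)^{-1/2}\psi_i,\qquad A=(T+\rho)^{-1/2}(\hat T+\rho)(T+\rho)^{-1/2}.$$
Then $\|z_i\|^2\le CD$, $\mathbb Ez_iz_i^T=W\preceq I$ and $A=I-W+S^{-1}\sum_iz_iz_i^T$. Let $A_-=A-z_1z_1^T/S$.

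**Lemma 2.** *Let $S\ge2D$ and $H_l=W^{1/2}A^{-l}W^{1/2}$. For all positive integers $l,q$ we have $\mathbb E\operatorname{tr}H_l^q\le C_{l,q}D$ and $\operatorname{tr}H_l=O_*(D)$. The same holds with $A_-$ in place of $A$.*

*Proof.* For $r\ge1$ define $A_r$ as $A$, with $r\rho$ in place of $\rho$. Then $A_r-I$ is an average of $S$ independent terms $zz^T-\mathbb Ezz^T$, where $\|z\|^2\le D_r:=CDr^{-1/(2s)}$ and $\mathbb Ezz^T\preceq I$. The matrix Rosenthal inequality gives
$$\mathbb E\operatorname{tr}(A_r-I)^{4m}\le C_mD_r\big((D_r/S)^{2m}+(D_r/S)^{4m-1}\big)\le C_mDr^{-m/s}.$$
So the number $N_r$ of eigenvalues of $A_r$ below $1/2$ has mean at most $C_mDr^{-m/s}$. On a subspace of codimension $N_r$,
$$r(\hat T+\rho)\succeq\hat T+r\rho\succeq\tfrac12(T+r\rho)\succeq\tfrac12(T+\rho).$$
By the min–max principle, $A$ has at most $N_r$ eigenvalues below $1/(2r)$. Therefore
$$\operatorname{tr}H_l\le2^l\operatorname{tr}W+\sum_{i\ge0}2^{(i+2)l}N_{2^i}.$$
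Taking $m>sl$ gives $\mathbb E\operatorname{tr}H_l\le C_lD$. Jensen's inequality for the spectral measures of $A$ gives
$$\operatorname{tr}H_l^q\le\operatorname{tr}H_{lq},\qquad(\operatorname{tr}H_l)^q\le(\operatorname{tr}W)^{q-1}\operatorname{tr}H_{lq}.\tag{4}$$
For the first of these, apply it to the vectors $W^{1/2}e$, with $e$ running over an eigenbasis of $H_l$. This proves the claims for $A$.

The operator $2A_-$ dominates the operator $A$ built from $S-1$ points. The eigenvalue count above needs only $S-1\ge D$, so the argument also covers $A_-$. ∎

Let $g_p=\sqrt S(\hat f_p-\mathbb E\hat f_p)$. These vectors are i.i.d., and we denote their covariance by $\Sigma$.

**Lemma 3.** *Let $f^*\in\mathcal F$, and let either $P\ge D$ or $f^*=0$. For deterministic $v\in\ell_2$ and $u\in\mathbb R^P$:*

1. $\|\Sigma\|\le C$ *and* $\operatorname{tr}\Sigma\asymp\operatorname{tr}\Sigma^2\asymp D$.
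2. $\langle g_1,g_2\rangle=O_*(\sqrt D)$, $\ \|g_1\|^2-\operatorname{tr}\Sigma=O_*(\sqrt D)$, *and* $\langle g_1,v\rangle=O_*(D^{1/4}\|v\|)$.
3. $\operatorname{Var}\|g_1\|^2\ge cD$.
4. $\|\sum_pu_pg_p\|^2-\|u\|^2\operatorname{tr}\Sigma=O_*(\|u\|^2\sqrt D)$.

*Proof.* Put $G=M\Gamma M=H_1$. Lemma 1, Lemma 2 and (4) give $\mathbb EG\preceq CW$ and $\|G\|_F=O_*(\sqrt D)$. By (3), Cauchy–Schwarz and $S\rho=D/P$,
$$BB^T=M\Gamma\hat T\Gamma M\preceq G,\qquad bb^T\preceq S\rho^2(\theta^T\Gamma\theta)\,G\preceq S\rho\|\theta\|^2G\preceq CG.\tag{5}$$

*Claim 1.* We have $\Sigma=\sigma^2\mathbb EBB^T+\operatorname{Cov}(b)\preceq CW$, which gives the upper bounds. Next, $S^{-1/2}\sum_iB_{ji}\phi_j(X_i)=1-\rho\Gamma_{jj}$. Take expectations and use Cauchy–Schwarz and Lemma 1 to get
$$\mathbb E(BB^T)_{jj}\ge(1-\rho\,\mathbb E\Gamma_{jj})^2\ge c\qquad(j\le D).\tag{6}$$
This gives the lower bounds.

*Claim 2.* We have $g_1=B\boldsymbol\varepsilon+b-\mathbb Eb$. By (5), $\|B\|$ and $\|b-\mathbb Eb\|$ are $O_*(D^{1/4})$. Also $\|B^TB\|_F\le\|G\|_F$, and $\|B^TB'\|_F^2\le\|G\|_F\|G'\|_F$ for an independent copy. Given the design, apply the sub-Gaussian moment bound to the linear forms and the Hanson–Wright inequality to the quadratic ones. This proves the first and third assertions, and shows that
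$$\|g_1\|^2=\sigma^2\operatorname{tr}BB^T+O_*(\sqrt D).$$
It remains to bound the fluctuation of
$$\operatorname{tr}BB^T=\operatorname{tr}(WA^{-1})-\operatorname{tr}(WA^{-1}(I-W)A^{-1}).$$

Let $w=A_-^{-1}z_1$. By the Sherman–Morrison formula, $A^{-1}=A_-^{-1}-\omega ww^T/S$ and $A^{-1}z_1=\omega w$, where $0<\omega\le1$. Replacing $A$ by $A_-$ thus changes the last display by at most
$$\|w\|^2/S+2\|w\|\,\|A_-^{-1}Ww\|/S+\|w\|^4/S^2.$$
For $\Omega\succeq0$ independent of $z_1$, Jensen's inequality gives $\mathbb E\|\Omega z_1\|^{2q}\le(CD)^{q-1}\mathbb E\operatorname{tr}(W\Omega^{2q})$. Apply this with $\Omega=A_-^{-1}$ and with $\Omega=A_-^{-1}WA_-^{-1}$. The latter has the same nonzero eigenvalues as $W^{1/2}A_-^{-2}W^{1/2}$. By Lemma 2, both $\|w\|$ and $\|A_-^{-1}Ww\|$ are $O_*(\sqrt D)$, so the change is $O_*(D/S)$.

The same holds for every index $i$. The Doob martingale of $\operatorname{tr}BB^T$ therefore has $S$ differences of size $O_*(D/S)$. By Burkholder's inequality the fluctuation is $O_*(D/\sqrt S)=O_*(\sqrt D)$.

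*Claim 3.* Given the design, the terms $\varepsilon_i\varepsilon_{i'}$ with $i\ne i'$ are uncorrelated with the other terms of $\|g_1\|^2$. Hence
$$\operatorname{Var}\|g_1\|^2\ge2\sigma^4\big(\mathbb E\|B^TB\|_F^2-S\,\mathbb E(B^TB)_{11}^2\big)\ge2\sigma^4(cD-CD^2/S),$$
by (6) and $(B^TB)_{11}\le\|w\|^2/S$. These $c,C$ depend only on Assumptions 1 and 2. We fix $C_0\ge2C/c$.

*Claim 4.* The variable is the sum of the martingale differences
$$u_p^2(\|g_p\|^2-\operatorname{tr}\Sigma)+2u_p\sum_{r<p}u_r\langle g_p,g_r\rangle.$$
Burkholder's inequality for the inner sum shows that each is $O_*(|u_p|\|u\|\sqrt D)$. A second application gives the claim. ∎

**Lemma 4.** *Let $\mathcal J=\{j:D<j\le2D\}$.*

1. *For $f^*\in\mathcal F$ we have $\mathfrak b\le C(\mathfrak b_\circ+D^{1/2-2s})$.*
2. *If the coefficients of $f^*$ are supported on $\mathcal J$, then $\|\mathbb E\bar f-f^*\|_2\ge c\|f^*\|_2$. With probability at least $c$, also $\|\mathbb E[\bar f\mid X_1,\dots,X_n]-f^*\|_2\ge c\|f^*\|_2$.*
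3. *If $f^*_j=j^{-r-1/2}$ with $s<r<2s$, then $\mathfrak b\ge c_rD^{1/2-2(r-s)}$.*

*Proof.* Let $\tilde\Gamma$ be the average of $\rho\Gamma$ over the parts, and let $\bar\Gamma=\mathbb E\tilde\Gamma$. Then $0\preceq\tilde\Gamma\preceq I$. The conditional bias is $-M\tilde\Gamma\theta$ and the bias is $-M\bar\Gamma\theta$. By Lemma 1,
$$u:=\theta^T\bar\Gamma\theta\asymp\sum_j\min\{1,(j/D)^{2s}\}\,\theta_j^2 .$$

*Claim 1.* We have $\|M\bar\Gamma\theta\|^2\le\|M\bar\Gamma M\|\,u\le C\rho D^{-2\min\{s_\circ-s,\,s\}}$. Now use $n\rho=D$.

*Claim 2.* Here $c\|\theta\|^2\le u\le\|M^{-1}\theta\|\|M\bar\Gamma\theta\|$, and $\|\theta\|^2/\|M^{-1}\theta\|\asymp\|f^*\|_2$. This gives the first bound. The variable $\theta^T\tilde\Gamma\theta$ lies in $[0,\|\theta\|^2]$ and has mean $u$, so it exceeds $u/2$ with probability at least $c$. On that event the same argument applies to $\tilde\Gamma$.

*Claim 3.* Here $u\ge cD^{2s-2r}$. Split $\theta=\theta'+\theta''$ at the index $C_1D$, with $C_1$ so large that the tail satisfies $\|\theta''\|^2\le u/4$. Then
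$$u\le\|M^{-1}\theta'\|\|M\bar\Gamma\theta\|+\|\theta''\|\sqrt u\le CD^{2s-r}\|M\bar\Gamma\theta\|+u/2 .$$
Thus $\|M\bar\Gamma\theta\|\ge cD^{-r}$. ∎

## Appendix B. Proof of the bootstrap bounds

Put $a=\sqrt n(\mathbb E\bar f-f^*)$, $\bar g=P^{-1}\sum_pg_p$, $Z=\sqrt P\bar g$ and $h_p=g_p-\bar g$. Then
$$\|a\|^2=\mathfrak b\sqrt D,\qquad Y=\|a+Z\|^2,\qquad Y^\flat=\Big\|P^{-1/2}\sum_ph_{I_p}\Big\|^2,\qquad\hat\Sigma=\frac1P\sum_ph_ph_p^T.$$

**Lemma 5.** *Let $P\ge D$. Then:*

1. $\langle h_p,h_r\rangle-\mathbb I[p=r]\operatorname{tr}\Sigma=O_*(\sqrt D)$ *and* $\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma=O_*(\sqrt{D/P})$.
2. $\mathbb E\operatorname{tr}\hat\Sigma^{4m}\le C_mD$ *for every positive integer $m$.*
3. *For $\nu\in\{1,\hat\nu\}$, each of the following variables has $|\cdot|_2$-norm at most $CD/\sqrt P$:*
$$\|\nu\hat\Sigma-\Sigma\|_F,\qquad\operatorname{tr}\hat\Sigma^2-\operatorname{tr}\Sigma^2-(\operatorname{tr}\Sigma)^2/P,\qquad\hat\nu^2\operatorname{tr}\hat\Sigma^2-\operatorname{tr}\Sigma^2.$$

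*Proof.* Let $\tilde\Sigma=P^{-1}\sum_pg_pg_p^T=\hat\Sigma+\bar g\bar g^T$. Lemma 3 and Burkholder's inequality give $\|\bar g\|^2=O_*(D/P)$ and $\langle g_p,\bar g\rangle=O_*(\sqrt{D/P})$. Claim 1 follows from these bounds, Lemma 3 and
$$\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma=\frac1P\sum_p(\|g_p\|^2-\operatorname{tr}\Sigma)-\frac{\|Z\|^2}P.\tag{7}$$

For claim 2 let $\Omega=\mathbb E\|g_1\|^2g_1g_1^T$, so that $\operatorname{tr}\Omega\le CD^2$. For a unit vector $v$,
$$v^T\Omega v\le\|\Sigma\|\operatorname{tr}\Sigma+\big|\|g_1\|^2-\operatorname{tr}\Sigma\big|_2\,|\langle g_1,v\rangle|_4^2\le CD.$$
The matrix Rosenthal inequality gives
$$\mathbb E\operatorname{tr}(\tilde\Sigma-\Sigma)^{4m}\le C_m\big(\operatorname{tr}(\Omega/P)^{2m}+P(D/P)^{4m}\big)\le C_mD.$$
Since $\operatorname{tr}\Sigma^{4m}\le C_mD$ and $0\preceq\hat\Sigma\preceq\tilde\Sigma$, claim 2 follows.

For claim 3, first $\mathbb E\|\tilde\Sigma-\Sigma\|_F^2\le\mathbb E\|g_1\|^4/P\le CD^2/P$, which settles the case $\nu=1$. Since $\operatorname{tr}\hat\Sigma\le\sqrt P\|\hat\Sigma\|_F$, we have
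$$\|(1-\hat\nu)\hat\Sigma\|_F\le(1-\hat\nu^2)\|\hat\Sigma\|_F\le\operatorname{tr}\hat\Sigma/\sqrt P,$$
which settles the case $\nu=\hat\nu$. Next,
$$\operatorname{tr}\hat\Sigma^2=\frac1{P^2}\sum_p\|g_p\|^4+\frac1{P^2}\sum_{p\ne r}\langle g_p,g_r\rangle^2-\frac2P\sum_p\langle g_p,\bar g\rangle^2+\|\bar g\|^4.$$
The first term is $(\operatorname{tr}\Sigma)^2/P+O_*(D^{3/2}/P)$. The second is a multiple of a U-statistic, with mean $(1-1/P)\operatorname{tr}\Sigma^2$ and variance at most $2\mathbb E\langle g_1,g_2\rangle^4/P\le CD^2/P$. The remaining terms are $O_*(D/P)$. This bounds the second variable. For the third, use claim 1 and $\hat\nu^2\operatorname{tr}\hat\Sigma^2=\operatorname{tr}\hat\Sigma^2-(\operatorname{tr}\hat\Sigma)^2/P$. ∎

**Proof of Theorem 1(b) and (c).** We have $Y^\flat=\|\sum_pu_pg_p\|^2$ with weights $u_p=(\#\{i:I_i=p\}-1)/\sqrt P$, which are independent of the data. They satisfy
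$$\|u\|^2=\frac2P\sum_{i<j}\mathbb I[I_i=I_j].$$
The indicators are pairwise independent, so $\|u\|^2$ has mean $1-1/P$ and variance $2(P-1)^2/P^3$. Hence $\mathbb E(\|u\|^2-1)^2\ge1/(2P)$. Binomial moments give $\mathbb E\sum_pu_p^4\le C/P$.

The sums $\sum_{i<j}(\mathbb I[I_i=I_j]-1/P)$, indexed by $j$, are martingale differences of size $O_*(1)$. So $\|u\|^2-1=O_*(P^{-1/2})$, and Lemma 3(4) gives
$$Y^\flat-\operatorname{tr}\Sigma=O_*(\sqrt D+D/\sqrt P)\tag{8}$$
under the joint law of the data and the resampling.

*Part (b).* Expanding the square,
$$\mathbb E\big[(Y^\flat-\operatorname{tr}\Sigma)^2\mid u\big]=(\|u\|^2-1)^2(\operatorname{tr}\Sigma)^2+2\|u\|^4\operatorname{tr}\Sigma^2+\big(\operatorname{Var}\|g_1\|^2-2\operatorname{tr}\Sigma^2\big)\sum_pu_p^4.$$
As $a=0$, the same formula with $u_p=P^{-1/2}$ holds for $Y$. Put $U^\flat=(Y^\flat-\operatorname{tr}\Sigma)\sqrt P/D$ and $U=(Y-\operatorname{tr}\Sigma)\sqrt P/D$. Then $\mathbb E(U^\flat)^2-\mathbb EU^2\ge c-C/D\ge c/2$. Both variables have bounded fourth moments, because $P<D$.

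The unconditional laws of $U^\flat$ and $U$ are within Kolmogorov distance $\mathbb ER^\flat$. Truncating the squares at a level $x$ gives $c/2\le2x\,\mathbb ER^\flat+C/x$. A large constant $x$ proves the claim.

*Part (c).* We may assume $\mathfrak b\ge1$. The variable $Y$ has mean $\operatorname{tr}\Sigma+\mathfrak b\sqrt D$ and variance at most $C(D+\|a\|^2)\le C\mathfrak bD$. At $r_0=\operatorname{tr}\Sigma+\mathfrak b\sqrt D/2$, Chebyshev's inequality and (8) give
$$F(r_0)\le C/\mathfrak b,\qquad\mathbb E[1-F^\flat(r_0)]\le C/\mathfrak b^2.$$
This proves the bound on $\mathbb ER^\flat$. The band can contain $f^*$ only if $Y\le r_0$ or $F^\flat(r_0)<\beta$. Markov's inequality bounds the probability of the second event. ∎

**Proof of Theorem 1(a) and Theorem 3.** If $\mathfrak b$ exceeds a large constant, the upper bounds are trivial and the lower bound follows from (c). So let $\mathfrak b\le C$, and put
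$$\delta_1=P^{-1/2}+\mathfrak b,\qquad\delta_2=D/P.$$
We may take $N$ to be an integer with $N\ge s$. Then $D^{-N}\le P^{-1/2}$, since $P\le D^{2s}$.

*Step 1: Gaussian approximation.* We use Lemma 7 of Appendix D with $q=48N$. By Lemma 3, its hypotheses hold for $g_1$ and the shift $a$ with a constant $K$.

Given the data, they also hold for the uniform law on $\{h_p\}$, with no shift and a random $K=O_*(1)$. Indeed, Lemma 5 gives $\|\hat\Sigma\|=O_*(D^{1/4})$, $\|h_p\|^2-\operatorname{tr}\hat\Sigma=O_*(\sqrt D)$, and
$$\langle h_p,\hat\Sigma h_p\rangle=\frac1P\sum_r\langle h_p,h_r\rangle^2=O_*(D),\qquad\frac1{P^2}\sum_{p,r}|\langle h_p,h_r\rangle|^q=O_*\Big(D^{q/2}+\frac{D^q}P\Big)=O_*(D^{q-1}).$$
By Lemma 5 and Markov's inequality, the event
$$\mathcal E=\{\hat\nu^2\operatorname{tr}\hat\Sigma^2\ge\tfrac12\operatorname{tr}\Sigma^2\ge16\|\hat\Sigma\|^2\}$$
fails with probability at most $C/P+C_mD^{1-2m}$. This is at most $C/P$ for large $m$.

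Let $\gamma\sim\mathcal N(0,\Sigma)$ and, given the data, $\hat\gamma\sim\mathcal N(0,\hat\Sigma)$. By Lemma 7(ii), at an expected Kolmogorov cost $C_N(P^{-1/2}+\delta_2^N)$ we may replace $Y$ by $\|a+\gamma\|^2$. At the same cost we may replace $Y^\flat$ and $Y^\sharp$ by
$$\operatorname{tr}\hat\Sigma+\nu(\|\hat\gamma\|^2-\operatorname{tr}\hat\Sigma),$$
with $\nu=1$ and $\nu=\hat\nu$ respectively.

*Step 2: Gaussian comparison.* Apply the map $x\mapsto(x-\operatorname{tr}\Sigma-\|a\|^2)/\sqrt D$ to all these variables, and put
$$\tau=\frac t{\sqrt D},\qquad\xi=\frac{\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma}{\sqrt D}-\mathfrak b,\qquad\eta_\nu=\frac{\nu^2\operatorname{tr}\hat\Sigma^2-\operatorname{tr}\Sigma^2}D.$$
Lemma 5 gives $|\xi|_2\le C\delta_1$, $|\eta_1|_2\le C(\delta_1+\delta_2)$ and $|\eta_{\hat\nu}|_2\le C\delta_1$.

In the notation of Lemma 6, the two Gaussian surrogates have characteristic functions $e^{w}$ and $e^{w_\nu}$, where
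$$|w-\ell_\tau(\Sigma)|\le2\tau^2\langle a,\Sigma a\rangle\le Ct^2\mathfrak b,\qquad w_\nu=it\xi+\ell_\tau(\nu\hat\Sigma).$$
Lemmas 5 and 6 and Cauchy–Schwarz give
$$w_\nu-w=it\xi-t^2\eta_\nu+r_\nu(t),\qquad\mathbb E|r_\nu(t)|\le Ct^2\mathfrak b+C|\tau|^3\sqrt D\frac D{\sqrt P}\le C(t^2+|t|^3)\delta_1.\tag{9}$$
On $\mathcal E$ both characteristic functions have modulus at most $(1+ct^2)^{-4}$. Hence $|e^{w_\nu}-e^w|\le(1+ct^2)^{-4}|w_\nu-w|$ there. By Fourier inversion, the expected Kolmogorov distance between the surrogates is at most $C(\delta_1+\mathbb E|\eta_\nu|)$. With Step 1,
$$\mathbb ER^\flat\le C(\delta_1+\delta_2),\qquad\mathbb ER^\sharp\le C_N(\delta_1+\delta_2^N).$$

If $P\asymp n/D$, then $P^{-1/2}\asymp D^{-s}=\sqrt{D/n}$ and $\delta_2\asymp D^{1-2s}$. So $\delta_2^N\le CD^{-s}$ for $N\ge s/(2s-1)$, and $\delta_2\le CD^{-s}$ if $s\ge1$. Lemma 4(1) and $D^{1/2-2s}\le D^{-s}$ complete the proof of Theorem 3.

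*Step 3: the lower bound.* Lemma 5 gives $\mathbb E\eta_1\ge c\delta_2-C\delta_1$. We claim that $\mathbb E|\xi|\ge c\delta_1$.

By (7), $\mathbb E\xi\le-\mathfrak b$. The average in (7) has $|\cdot|_2$-norm at least $c\sqrt{D/P}$ by Lemma 3(3), and $|\cdot|_4$-norm at most $C\sqrt{D/P}$. By Hölder's inequality its $|\cdot|_1$-norm is at least $c\sqrt{D/P}$. The last term of (7) fluctuates by $O_*(\sqrt D/P)$ only. Thus $2\mathbb E|\xi|\ge\mathbb E|\xi-\mathbb E\xi|\ge cP^{-1/2}$, and the claim follows.

Let $\varphi$ and $\varphi^\flat$ be the characteristic functions of the standardized $Y$ and $Y^\flat$, the latter given the data. Since $w$ and $w_1$ have nonpositive real parts,
$$|e^{w_1}-e^w-it\xi+t^2\eta_1|\le|r_1(t)|+|it\xi-t^2\eta_1|\max\{|w|,|w_1|\}.$$
The maximum has $|\cdot|_2$-norm at most $C(|t|+t^2)$. With (9) and Lemma 7(i), for all $t$,
$$\mathbb E|\varphi^\flat(t)-\varphi(t)-it\xi+t^2\eta_1|\le C(t^2+t^4)\delta_1+C(|t|^3+t^4)\delta_2.\tag{10}$$

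Put $t=\alpha\vartheta$, where $0<\alpha\le1$ and $\vartheta$ is standard normal. Average $\varphi^\flat-\varphi$ over $\vartheta$, once with weight $1$ and once with weight $\vartheta$. The results are the integrals of $e^{-\alpha^2x^2/2}$ and $i\alpha xe^{-\alpha^2x^2/2}$ against the difference of the two standardized laws. Integration by parts bounds them by $2R^\flat$ and $3R^\flat$.

The same averages of $it\xi-t^2\eta_1$ equal $-\alpha^2\eta_1$ and $i\alpha\xi$. So (10) gives
$$5\,\mathbb ER^\flat\ge(c\alpha-C\alpha^2)\delta_1+(c\alpha^2-C\alpha^3)\delta_2.$$
A small constant $\alpha$ completes the proof. ∎

**Proof of Corollaries 1 and 2.** For $P<D$, Corollary 1 follows from Theorem 1(b). For $P\ge D$ use Theorem 1(a). The upper bound follows from Lemma 4(1) and $D^{1/2-2s}\le D/P$. For the lower bound take $f^*=Lj^{-s_\circ}\phi_j$ with $j\in\mathcal J$, for which Lemma 4(2) gives $\mathfrak b\ge c\mathfrak b_\circ$.

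In Corollary 2 we have $r<s+1/4<2s$. Apply Lemma 4(3) and Theorem 1(c) with $L=\|f^*\|_{\mathcal H^{s_\circ}}$. ∎

## Appendix C. Proof of the minimax lower bound

Let $F_0$ be the law of $Y$ when $f^*=0$ and $\sigma=1$. In this appendix $\Sigma$ and $Z$ refer to that model.

We use Le Cam's method. Suppose that every member of a family of alternatives has $\|F-F_0\|_\infty\ge2x$. Suppose also that a mixture of their data laws is within total variation $1/2$ of the null law. The test $\mathbb I[\|\hat F-F_0\|_\infty\ge x]$ then has error probabilities summing to at least $1/2$, so the maximal risk of $\hat F$ is at least $x/4$. We construct one family for each term of (2).

*The term $\sqrt{D/n}$.* Take $f^*=0$ and $\sigma^2=1+n^{-1/2}$. The Kullback–Leibler divergence from the null is at most $1/4$, so the total variation is below $1/2$. The alternative shifts the law of $\log Y$ by $\log(1+n^{-1/2})$.

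By Lemma 3, under the null $\log Y$ lies in an interval of length $C/\sqrt D$ with probability at least $1/2$. Cover this interval by at most $C\sqrt{n/D}$ half-open intervals of length $\log(1+n^{-1/2})$. One of them has probability at least $c\sqrt{D/n}$, and this probability is a value of $F_0-F$.

*The term $\mathfrak b_\circ$.* We use the random-sign prior of nonparametric testing (Ingster and Suslina, 2003). Let $\sigma=1$, $\delta=\min\{1,\mathfrak b_\circ\}$ and
$$f_\omega=\varkappa\sum_{j\in\mathcal J}\omega_j\phi_j,\qquad\omega_j=\pm1,\qquad\varkappa^2=\frac{c_1\delta}{n\sqrt D}.$$
Then $\|f_\omega\|^2_{\mathcal H^{s_\circ}}\le Cc_1\delta/\mathfrak b_\circ\le L^2$ for small $c_1$. Moreover,
$$\|f_\omega\|_\infty^2\le C\varkappa^2D^2\le1,\qquad n\int f_\omega^2f_{\omega'}^2\,d\pi\le Cn\varkappa^4D^3\le Cc_1^2,$$
because $D^2\le n$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the chi-square divergence of the uniform mixture from the null satisfies
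$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(\int e^{f_\omega f_{\omega'}}d\pi\Big)^n\le e^{Cc_1^2}\,\mathbb E_{\omega,\omega'}e^{n\varkappa^2\sum_j\omega_j\omega_j'}\le e^{Cc_1^2+n^2\varkappa^4|\mathcal J|/2}\le e^{C'c_1^2}.$$
For small $c_1$ the total variation is at most $1/2$.

It remains to separate each alternative from $F_0$. Under $f_\omega$ we have $Y=\|Z+a_X\|^2$, where $a_X$ is $\sqrt n$ times the conditional bias. Given the design, $Z$ is centered Gaussian. Its covariance $V$ is the average of $BB^T$ over the parts, so $\mathbb E\|V\|\le C\sqrt D$ by (5).

By Lemma 4(2), the event $\mathcal A=\{\|a_X\|^2\ge b_0\sqrt D\}$ has probability at least $c$ for some $b_0\asymp\delta$ with $b_0\le1$. On $\mathcal A$, let $a'$ be $a_X$ shrunk to squared length $b_0\sqrt D$. Off $\mathcal A$, let $a'=0$. By Anderson's inequality, $Y$ is stochastically larger than $\|Z+a'\|^2$. Write
$$\frac{\|Z+a'\|^2-\operatorname{tr}\Sigma}{\sqrt D}=U+b_0\mathbb I_{\mathcal A}+\Xi,\qquad U=\frac{\|Z\|^2-\operatorname{tr}\Sigma}{\sqrt D},\qquad\Xi=\frac{2\langle Z,a'\rangle}{\sqrt D}.$$
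Here $\mathbb EU^2\le C$ and $\mathbb E\Xi^2\le4b_0\mathbb E\|V\|/\sqrt D\le Cb_0$.

The function $h(x)=\arctan(\alpha x)$ is increasing, with $h'(x)\ge\alpha-\alpha^3x^2$ and $|h''|\le\alpha^2$. The symmetry $Z\mapsto-Z$ gives $\mathbb Eh'(U)\Xi=0$. By Taylor's formula,
$$\mathbb Eh\Big(\frac{Y-\operatorname{tr}\Sigma}{\sqrt D}\Big)-\mathbb Eh(U)\ge b_0(c\alpha-C\alpha^3-C\alpha^2)\ge c\delta$$
for a small constant $\alpha$. The total variation of $h$ is less than $4$, so $\|F-F_0\|_\infty\ge c\delta$ for every $\omega$. The two families together prove Theorem 2. ∎

## Appendix D. Technical results

**Lemma 6.** *For a covariance operator $V$ with eigenvalues $\lambda_j$ let*
$$\ell_\tau(V)=\sum_j\big(-\tfrac12\log(1-2i\tau\lambda_j)-i\tau\lambda_j\big).$$
*If $\gamma\sim\mathcal N(0,V)$, then $\mathbb E\exp\{i\tau(\|a+\gamma\|^2-\operatorname{tr}V-\|a\|^2)\}=e^{w}$, where*
$$|w-\ell_\tau(V)|\le2\tau^2\langle a,Va\rangle,\qquad|\ell_\tau(V)|\le\tau^2\operatorname{tr}V^2.$$
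*If $\operatorname{tr}V^2\ge16\|V\|^2$, then $|e^w|\le(1+\tau^2\operatorname{tr}V^2/4)^{-4}$. For two covariance operators,*
$$\big|\ell_\tau(V_1)-\ell_\tau(V_2)+\tau^2(\operatorname{tr}V_1^2-\operatorname{tr}V_2^2)\big|\le4|\tau|^3\big(\|V_1^2\|_F+\|V_2^2\|_F\big)\|V_1-V_2\|_F.$$

*Proof.* The characteristic function of a noncentral chi-square gives
$$w=\ell_\tau(V)-2\tau^2\langle a,V(I-2i\tau V)^{-1}a\rangle.$$
The second term has nonpositive real part, so $|e^w|\le\prod_j(1+4\tau^2\lambda_j^2)^{-1/4}$. If $\lambda_j^2\le\operatorname{tr}V^2/16$, concavity gives
$$\log(1+4\tau^2\lambda_j^2)\ge\frac{16\lambda_j^2}{\operatorname{tr}V^2}\log(1+\tau^2\operatorname{tr}V^2/4),$$
which proves the decay.

As a function of $\lambda$, the summand in $\ell_\tau$ has derivative at most $2\tau^2\lambda$ in modulus. After adding $\tau^2\lambda^2$, its derivative is at most $4|\tau|^3\lambda^2$ in modulus. The first fact bounds $|\ell_\tau|$. The second gives the last claim, by Cauchy–Schwarz and the Hoffman–Wielandt inequality. ∎

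The next lemma combines Lindeberg's replacement method with the symmetrization of Götze (1979). Its third moment condition is weak enough to hold for an empirical law, under which two draws coincide with probability $1/P$.

**Lemma 7.** *Let $P\ge D\ge1$, $q\ge4$ and $K\ge1$. Let $g,g_1,g_2,\dots$ be i.i.d. centered vectors in $\ell_2$ with covariance $V$, and let $a$ be fixed. Suppose that $\|V\|\le KD^{1/4}$ and*
$$\big|\|g\|^2-\operatorname{tr}V\big|_q\le K\sqrt D,\quad|\langle g,Vg\rangle|_q\le K^2D,\quad|\langle g_1,g_2\rangle|_q\le KD^{1-1/q},\quad|\langle a,g\rangle|_q\le K\sqrt D.$$
*Put $U=\|a+P^{-1/2}\sum_{p\le P}g_p\|^2/\sqrt D$ and $U_\gamma=\|a+\gamma\|^2/\sqrt D$, where $\gamma\sim\mathcal N(0,V)$.*

*(i) For all $t$, $\ |\mathbb Ee^{itU}-\mathbb Ee^{itU_\gamma}|\le C_qK^3(t^2+|t|^3)P^{-1/2}$.*

*(ii) Let $q=48N$ for a positive integer $N$, and let $\operatorname{tr}V^2\ge\max\{c_0D,16\|V\|^2\}$. Then, with $\delta=\max\{D/P,1/D\}$,*
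$$d(U,U_\gamma)\le C_{N,c_0}K^q\big(P^{-1/2}+\delta^N\big).$$

*Proof.* We have $\operatorname{tr}V^2=\mathbb E\langle g,Vg\rangle\le K^2D$. By the equivalence of Gaussian moments, $\gamma$ satisfies the hypotheses with $C_qK$ in place of $K$. Also $|\langle g,\gamma\rangle|_q\le C_qK\sqrt D$ for independent $g$ and $\gamma$.

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent, each distributed as $g$ or as $\gamma$. Rosenthal's inequality, applied given $\zeta$, shows that for $m\ge D$ and any set of at most $m$ indices,
$$\Big|\Big\langle\zeta,\sum_i\zeta_i\Big\rangle\Big|_q\le CK\big(\sqrt{mD}+m^{1/q}D^{1-1/q}\big)\le CK\sqrt{mD}.\tag{11}$$

*Step 1: replacement.* Replace the $g_p$ by Gaussian vectors one at a time. At a given step, let $\zeta$ be the current summand, of either type. Let $H$ be $a$ plus $P^{-1/2}$ times the sum of the other summands. At least half of those have the same type. So we can write $H=H_0+\dots+H_5$ with independent terms, where each of $H_1,\dots,H_5$ contains $m=\lfloor(P-1)/10\rfloor$ summands of that type. Then
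$$\frac{\|H+\zeta/\sqrt P\|^2}{\sqrt D}=\frac{\|H\|^2+\operatorname{tr}V/P}{\sqrt D}+\Delta,\qquad\Delta=\sum_{j=0}^5\Delta_j+\Delta_*,$$
where
$$\Delta_j=\frac{2\langle H_j,\zeta\rangle}{\sqrt{PD}},\qquad\Delta_*=\frac{\|\zeta\|^2-\operatorname{tr}V}{P\sqrt D}.$$
By (11) and the hypotheses, $|\Delta_j|_3\le CK/\sqrt P$ and $|\Delta_*|_3\le CK/P$. Expand
$$e^{it\Delta}=1+it\Delta-\frac{t^2\Delta^2}2+\frac{(it\Delta)^3}2\int_0^1(1-u)^2e^{itu\Delta}\,du.$$
Given $H$, the means of $\Delta$ and $(\sum_j\Delta_j)^2$ do not depend on the type of $\zeta$, so these terms cancel.

Up to a constant phase and integration in $u$, what remains is a bounded number of terms
$$t^l\,\mathbb E\big[\Pi\,e^{it(\|H\|^2/\sqrt D+u\Delta)}\big],\qquad l\in\{2,3\},\quad0\le u\le1.$$
Here $\Pi$ is a product of $l$ factors from $\Delta_0,\dots,\Delta_5,\Delta_*$, and it contains $\Delta_*$ if $l=2$. Thus $\mathbb E|\Pi|\le CK^3P^{-3/2}$.

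Each $\Pi$ is free of at least two of $H_1,\dots,H_5$, say $H_1$ and $H_2$. Condition on everything else. The phase is then $2t\langle H_1,H_2\rangle/\sqrt D$, plus a function of $H_1$, plus a function of $H_2$. Two applications of Cauchy–Schwarz remove these two functions. They bound the conditional mean of the exponential in modulus by
$$\kappa(t)=\big(\mathbb Ee^{2it\langle\tilde H_1,\tilde H_2\rangle/\sqrt D}\big)^{1/4},$$
where a tilde denotes the difference of two independent copies. Take the larger $\kappa$ of the two types and sum over the $P$ steps:
$$|\mathbb Ee^{itU}-\mathbb Ee^{itU_\gamma}|\le CK^3(t^2+|t|^3)P^{-1/2}\kappa(t).\tag{12}$$
Since $\kappa\le1$, this proves (i).

*Step 2: decay of $\kappa$.* We treat the type $g$; the Gaussian type is identical. For (ii) we may assume $\delta\le1/20$, so that $m\ge P/20\ge D$. Let $0<t^2\le P$ and put
$$m'=\min\{m,\lfloor3\delta P^2/t^2\rfloor\},\qquad\omega=2t\sqrt{m'}/P.$$
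Then $m'\ge D$, $\omega^2\le12\delta$ and $m\omega^2\ge c\min\{t^2,D\}$.

Given $\tilde H_1$, the expectation defining $\kappa^4$ is the $m$-th power of a number in $[0,1]$. It therefore increases if only $m'$ summands of $\tilde H_2$ are kept. With $Z'=m'^{-1/2}\sum_{j\le m'}\tilde g_j$, this gives $\kappa^4\le\mathbb E\chi^m$, where
$$0\le\chi=\mathbb E\Big[\cos\frac{\omega\langle\tilde g,Z'\rangle}{\sqrt D}\,\Big|\,Z'\Big]\le1-\frac{\omega^2\langle Z',VZ'\rangle}D+\frac{\omega^4\,\mathbb E[\langle\tilde g,Z'\rangle^4\mid Z']}{24D^2}.$$
Consider the event
$$\langle Z',VZ'\rangle\ge c_0D,\qquad\mathbb E[\langle\tilde g,Z'\rangle^4\mid Z']\le c_0D^2/\delta.\tag{13}$$
On it, $\chi\le1-c_0\omega^2/2$. By (11), Jensen's inequality and Markov's inequality, the second condition fails with probability at most $CK^q\delta^{q/4}$.

For the first condition, $\langle Z',VZ'\rangle-2\operatorname{tr}V^2$ is the sum of the martingale differences
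$$\frac1{m'}\Big(\langle\tilde g_j,V\tilde g_j\rangle-2\operatorname{tr}V^2+2\sum_{i<j}\langle\tilde g_j,V\tilde g_i\rangle\Big).$$
We have $\langle g,V^3g\rangle\le\|V\|^2\langle g,Vg\rangle$, and $|\langle g_1,Vg_2\rangle|_q\le K^2D$ by Cauchy–Schwarz. So Rosenthal's inequality bounds the $|\cdot|_q$-norm of the bracket by
$$CK^2\big(\sqrt{m'}D^{3/4}+m'^{1/q}D\big)\le CK^2\sqrt{m'}D^{3/4}.$$
By Burkholder's inequality the sum has norm at most $CK^2D^{3/4}$. As $2\operatorname{tr}V^2\ge2c_0D$, the first condition in (13) fails with probability at most $CK^{2q}D^{-q/4}$. Since also $e^{-cD}\le C\delta^{q/4}$, we obtain
$$\kappa(t)\le e^{-ct^2}+CK^{q/2}\delta^{3N}\qquad(t^2\le P).\tag{14}$$

*Step 3: smoothing.* By Lemma 6, $U_\gamma$ has a density bounded by a constant depending only on $c_0$. Apply Esseen's inequality with $t_0=\min\{\sqrt P,\delta^{-N}\}$. By (12) and (14),
$$d(U,U_\gamma)\le CK^3P^{-1/2}\big(1+K^{q/2}\delta^{3N}t_0^3\big)+C/t_0.$$
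This proves (ii). ∎

## Appendix E. Tools

In the following statements $q\ge2$.

**Burkholder's inequality** (combined with Minkowski's). Martingale differences satisfy $|\sum_iU_i|_q^2\le C_q\sum_i|U_i|_q^2$.

**Rosenthal's inequality.** Independent centered variables satisfy
$$\mathbb E\Big|\sum_iU_i\Big|^q\le C_q\Big(\big(\sum_i\mathbb EU_i^2\big)^{q/2}+\sum_i\mathbb E|U_i|^q\Big).$$

**Matrix Rosenthal inequality** (Mackey et al., 2014, Corollary 7.4). For independent centered self-adjoint matrices and a positive integer $m$,
$$\mathbb E\operatorname{tr}\Big(\sum_iU_i\Big)^{4m}\le C_m\Big(\operatorname{tr}\big(\sum_i\mathbb EU_i^2\big)^{2m}+\sum_i\mathbb E\operatorname{tr}U_i^{4m}\Big).$$
The constant is free of the dimension, so finite-dimensional compression extends the bound to Hilbert–Schmidt operators.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013, in moment form). Under Assumption 3, every fixed matrix $\Omega$ satisfies $|\boldsymbol\varepsilon^T\Omega\boldsymbol\varepsilon-\sigma^2\operatorname{tr}\Omega|_q\le C_q\mathfrak g^2\|\Omega\|_F$.

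**Hoffman–Wielandt inequality.** The decreasingly ordered eigenvalues of two covariance operators satisfy $\sum_j(\lambda_j(V_1)-\lambda_j(V_2))^2\le\|V_1-V_2\|_F^2$.

**Esseen's inequality.** If $U'$ has a density bounded by $p_0$, then for every $t_0>0$,
$$d(U,U')\le C\int_{-t_0}^{t_0}\frac{|\mathbb Ee^{itU}-\mathbb Ee^{itU'}|}{|t|}\,dt+\frac{Cp_0}{t_0}.$$

**Anderson's inequality** (Anderson, 1955). For a centered Gaussian vector $Z$, a fixed vector $a$ and $0\le u\le1$, we have $\mathbb P\{\|Z+a\|\le r\}\le\mathbb P\{\|Z+ua\|\le r\}$ for all $r$.
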